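# ON THE ROUND COMPLEXITY OF MINIMAX PERSONALIZED LEARNING OVER NETWORKS: A RESISTANCE LAW FOR ILL-CONDITIONED STRONGLY CONVEX RISKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many communication rounds $M$ clients on a connected network need to reach weighted excess risk $O(\Delta+\frac{\sigma^2}{\mu MT})$. The risks are $\mu$-strongly convex with condition number $\kappa$, $T$ is the local sample size, $\sigma^2$ is the gradient variance and $\Delta$ is the heterogeneity level. This rate is minimax for $\Delta\le\frac{\sigma^2}{\mu T}$. Let $D$ be the diameter of the network and $\Lambda^2$ its normalized minimum total effective resistance. If $T=\Omega(\kappa\ln M)$ and clients can solve local proximal problems, then $O((D+\Lambda)\ln M)$ rounds attain the rate, up to an initialization term exponentially small in $T/\kappa$. This count depends on neither $\kappa$ nor $T$. For $\kappa\ge18M$ and uniformly bounded gradient variance, we prove on every network a lower bound that matches it up to powers of $\ln M$. The lower bound holds in high dimension, already at $\Delta=0$, for all protocols whose number of bits is subexponential in the dimension. In this regime $\widetilde\Theta(\sqrt M)$ rounds are necessary and sufficient with a server, and the same is true on a two-dimensional torus. Personalization is essential: for large $\kappa$, a single shared model needs $\Omega(D\sqrt\kappa)$ rounds on that torus, even when all clients have the same optimum.

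## 1 INTRODUCTION

In federated learning (FL), each client $k\in[M]$ draws $T$ samples from its own distribution $\mathcal D_k$ and wants a model with small risk $F_k(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D_k}[f(\mathbf w,\mathbf z)]$. Let $\mathbf w_*^k$ minimize $F_k$, and put $e_k(\mathbf w)=F_k(\mathbf w)-F_k(\mathbf w_*^k)$. With uniform weights, the *weighted excess risk* (Chen et al., 2023) and the *heterogeneity level* (Li et al., 2020) are

$$\mathcal E(\mathbf w^1,\dots,\mathbf w^M)=\frac1M\sum_{k=1}^Me_k(\mathbf w^k),\qquad \Delta=\min_{\mathbf w}\mathcal E(\mathbf w,\dots,\mathbf w).\tag{1}$$

For $\mu$-strongly convex and $\beta$-smooth problems, Anonymous (2027) showed that the minimax value of $\mathcal E$ is

$$\varepsilon_0+\min\Big\{\Delta,\frac{\sigma^2}{\mu T}\Big\},\qquad \varepsilon_0:=\frac{\sigma^2}{\mu MT},\tag{2}$$

up to a factor $\ln M$ and an exponentially small term. Their algorithm TWS-Fed trains locally first and then uses $O(\kappa\ln M)$ rounds with a server, where $\kappa=\beta/\mu$. The cost of the minimax rate therefore need not grow with $T$. That work does not determine what the cost is, since it gives no lower bound on the rounds.

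The question is sharper without a server. Simulating one server round on a network of diameter $D$ takes $O(D)$ rounds. The optimal rate for distributed first-order optimization also has a product form, $D\sqrt\kappa\ln(1/\epsilon)$ (Scaman et al., 2017). That result concerns a single model and arbitrary heterogeneity. In (1), clients may keep different models, and by (2) they only need to cooperate when $\Delta$ is small. We show that these two features lead to a different law.

### 1.1 MAIN RESULTS

Tables 1 and 2 summarize the results. The network parameters $\Lambda$ and $\Gamma$ are defined in Section 2.2, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide only powers of $\ln M$.

**(i) An algorithm whose rounds do not depend on $\kappa$.** For $T=\Omega(\kappa\ln M)$, our proximal algorithm RES-Fed has risk $O(\Delta+\varepsilon_0)$ plus an exponentially small term. It uses $O((D+\Lambda)\ln M)$ rounds and sends one vector per edge, direction and round (Theorem 2).

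**(ii) A nearly matching lower bound on every network.** Suppose $\kappa\ge18M$ and the gradient variance is bounded at every point. In high dimension, any protocol with subexponentially many bits needs $\widetilde\Omega(\Gamma)$ rounds to reach $O(\varepsilon_0)$, even at $\Delta=0$ (Theorem 1). Local computation and the content of messages are unrestricted. Hence for large $T$ and $\Delta\le\varepsilon_0$, the round complexity is $\widetilde\Theta(D+\Lambda)=\widetilde\Theta(\Gamma)$ (Corollary 1).

**(iii) On rings and two-dimensional tori, learning takes about as long as one broadcast.** There, for large $T$ and $\Delta\le\varepsilon_0$, the round complexity is $\widetilde\Theta(D)$ for every $\kappa\ge1$ and under either of our noise assumptions.

**(iv) Personalization saves communication even when all optima coincide.** On these networks, for $\kappa$ above a constant and in high dimension, bit-limited protocols that output one shared model need $\Omega(D\sqrt\kappa)$ rounds at $\Delta=0$ (Theorem 1(iii)).

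| Algorithm / lower bound | Rounds | Output | Assumptions |
|---|---|---|---|
| TWS-Fed over a spanning tree (extra $\ln M$ in the risk) | $O(D\kappa\ln M)$ | shared | (b) |
| Theorem 1(iii), tori, large $\kappa$ | $\Omega(D\sqrt\kappa)$ | shared | (a) and (b) |
| RES-Fed, every network | $O((D+\Lambda)\ln M)$ | personal | (a) or (b) |
| Corollary 1, every network, $\kappa\ge18M$ | $\widetilde\Omega(D+\Lambda)$ | personal | (a) |

Table 1: Rounds needed for risk $O(\Delta+\varepsilon_0)$ at large $T$. The lower bounds use $\Delta=0$. (a) Bounded variance everywhere. (b) Smooth sample losses and bounded variance at the optimum. TWS-Fed makes a single pass over the data, whereas RES-Fed solves local proximal problems.

| Network | Server (star or clique) | Ring | 2-D torus | $q$-D torus, fixed $q\ge3$ | Paths of length $\ell$ joined at a hub |
|---|---|---|---|---|---|
| $D$ | $1$ | $M$ | $\sqrt M$ | $M^{1/q}$ | $\ell$ |
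| $\Gamma$ | $\sqrt M$ | $M$ | $\sqrt M$ | $\sqrt M$ | $\sqrt{M\ell}$ |

Table 2: Orders of $D$ and $\Gamma$. The last column shows that $\Gamma$ is not simply $D+\sqrt M$.

### 1.2 TECHNICAL CHALLENGES IN THE LOWER BOUNDS

The standard hard instance splits a chain of coupled coordinates between clients (Arjevani & Shamir, 2015). It says nothing about (1), because each client can minimize its own part without communicating. We put the whole chain into every client's risk, but each link appears only rarely in that client's samples. A client must then satisfy links it has never seen. We choose the probability of seeing a link from the local density of the network, so that following the chain takes many long trips.

We also want to avoid span assumptions on the algorithm. Each link therefore contains an exponentially large random table with one relevant entry. Ordering the messages by the time at which each pointer could first reach their sender turns the problem into pointer chasing.

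### 1.3 TECHNICAL CHALLENGES IN THE ALGORITHM

We couple the clients' models by a quadratic penalty on the edges. A stiffer penalty averages out more noise, but takes more rounds to optimize. Because the noise is independent across clients, the stiffness needed is the sum of the inverse Laplacian eigenvalues. We minimize this sum over the edge weights.

Three difficulties remain. Optimal weights can be very uneven, so we optimize in a norm that gives heavily used clients a larger mass. Empirical risks need not be strongly convex, so we regularize around an anchor that improves over phases. Finally, the usual conversion of optimization error into excess risk costs a factor $\kappa$, which we avoid by a last local step on fresh samples.

## 2 PROBLEM SETTING

The clients are the vertices of a connected graph $G=([M],E)$ with $M\ge2$, distance $\operatorname{dist}_G$, diameter $D$ and balls $\mathsf B(k,r)$. Models lie in $\mathbb R^d$, and all samples are independent. The initial model is $\mathbf 0$, and $\|\mathbf w_*^k\|\le B$ for all $k$, where $B\ge\sigma/(\mu\sqrt T)$ and $\sigma>0$. Let $\mathbf w_*$ attain the minimum in (1), and put $\ell_M=\ln(eM)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

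In each round of a *protocol*, every client sends a bit string to each neighbor. The string is an arbitrary measurable function of the client's samples, shared randomness and the strings it received earlier. After $R$ rounds, client $k$ outputs $\mathbf w^k$. The protocol may depend on $G$, $f$, $d$ and all problem parameters, but not on the distributions. We call it *admissible* if, with the other parameters fixed, its worst-case expected total number of bits is $e^{o(d)}$. Some limit is necessary, since otherwise the clients could forward their datasets.

### 2.1 REGULARITY ASSUMPTIONS

**Assumption 1.** *Each $f(\cdot,\mathbf z)$ is convex and differentiable. Each $F_k$ is $\mu$-strongly convex and $\beta$-smooth.*

**Assumption 2.** *One of the following holds for all $k$.*

*(i) $\mathbb E_{\mathcal D_k}\|\nabla f(\mathbf w,\mathbf z)-\nabla F_k(\mathbf w)\|^2\le\sigma^2$ for all $\mathbf w$.*

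*(ii) Each $f(\cdot,\mathbf z)$ is $\beta$-smooth, and $\mathbb E_{\mathcal D_k}\|\nabla f(\mathbf w_*^k,\mathbf z)\|^2\le\sigma^2$.*

Alternative (ii) is the setting of Anonymous (2027) with a common variance bound. For a convex $\beta$-smooth function, the squared difference of two gradients is at most $2\beta$ times the Bregman divergence. Applying this to $F_k$ in case (i) and to $f$ in case (ii) gives

$$\mathbb E_{\mathcal D_k}\|\nabla f(\mathbf w,\mathbf z)\|^2\le2\sigma^2+4\beta e_k(\mathbf w).\tag{3}$$

### 2.2 QUANTIFYING THE NETWORK

**Definition 1 (Resistance parameter).** *For conductances $c_e\ge0$ with $\sum_{e\in E}c_e=M$, let $0=\lambda_1\le\dots\le\lambda_M$ be the eigenvalues of the weighted Laplacian $\mathbf L$. Set*

$$\Lambda^2=\min_{(c_e)}\sum_{i=2}^M\frac1{\lambda_i}.$$

For connected support, the sum equals $\operatorname{tr}\mathbf L^+$, which is $1/M$ times the sum of all pairwise effective resistances. Minimizing it is a convex problem (Ghosh et al., 2008).

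**Definition 2 (Covering parameter).** *For an integer $r\ge0$, let $\mathcal P$ range over the partitions of $[M]$ in which every cell lies in a ball of radius $r$. Set*

$$\mathcal N(r)=\frac1M\Big(\min_{\mathcal P}\sum_{S\in\mathcal P}\sqrt{|S|}\Big)^2,\qquad\Gamma=\max_{0\le r\le D}(r+1)\sqrt{\mathcal N(r)}.$$

The number $\mathcal N(r)$ is at least $M/\max_k|\mathsf B(k,r)|$. By Cauchy–Schwarz, it is at most the number of radius-$r$ balls needed to cover $G$. Lemma 3 shows that $D+\Lambda\le C\Gamma\ell_M$.

## 3 LOWER BOUNDS ON THE COMMUNICATION ROUNDS

**Theorem 1.** *Fix $G$, the problem parameters and an admissible $R$-round protocol. In each part below, for all sufficiently large $d$, there is an instance that satisfies Assumption 1 and has the stated properties.*

*(i) Let $\kappa\ge18M$, $0\le\Delta\le\frac{\sigma^2}{\mu T}$ and $\bar\Delta=\max\{\Delta,\varepsilon_0\}$, and let $r\ge0$ be an integer. The instance satisfies Assumption 2(i), has heterogeneity level at most $\Delta$, and*

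$$\mathbb E[\mathcal E(\mathbf w^1,\dots,\mathbf w^M)]\ge c\sqrt{\bar\Delta\varepsilon_0}\;\frac{(r+1)\sqrt{\mathcal N(r)}}{(R+r+1)\,\ell_M^{3/2}}-\bar\Delta.\tag{4}$$

*(ii) Let $\kappa\ge1$. The instance satisfies both parts of Assumption 2, has identical distributions, and*

$$\mathbb E[\mathcal E(\mathbf w^1,\dots,\mathbf w^M)]\ge c\,\varepsilon_0\frac{D+1}{(R+1)\,\ell_M}.\tag{5}$$

*(iii) Let $\kappa\ge1$, fix a client $k$, and let two sets of $\theta M$ clients be at distance at least $\ell\ge1$ from each other. The instance satisfies both parts of Assumption 2, has heterogeneity level $0$, and*

$$\mathbb E[\mathcal E(\mathbf w^k,\dots,\mathbf w^k)]\ge c\,\varepsilon_0\frac{\theta(\kappa-1)}{(R/\ell+2)^2}.\tag{6}$$

Part (i) gives one obstruction at each distance scale. To reach $O(\varepsilon_0)$, information must make about $\sqrt{\mathcal N(r)}$ consecutive trips of length $r+1$. The required condition number does not grow with $T$, so more local data does not remove the obstruction.

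Part (iii) evaluates one model on all clients. On a torus of fixed dimension, including the ring, two opposite slabs give $\theta=\Omega(1)$ and $\ell=\Omega(D)$. A shared model with risk $O(\varepsilon_0)$ then needs $\Omega(D\sqrt\kappa)$ rounds once $\kappa$ exceeds a constant.

## 4 A NEARLY OPTIMAL ALGORITHM WITH $\kappa$-FREE COMMUNICATION

### 4.1 OVERVIEW OF THE ALGORITHM

RES-Fed (RESistance-weighted Federated learning) has three stages. Starting with local training is the idea of Anonymous (2027). Every phase below uses a fresh batch at each client, and $\hat F_k$ denotes the average loss on the current batch. The parameters are

$$\nu=\frac\mu{200},\quad b_0=\Big\lceil\frac{16\beta}\nu\Big\rceil,\quad b_s=b_0+\Big\lfloor\frac{T}{6\cdot2^{s}}\Big\rfloor\ \ (s\ge1),\quad K_1=\Big\lfloor\frac T{6b_0}\Big\rfloor,\quad K_2=\lceil\log_4M\rceil+1.$$

If $T\ge6b_0K_2$, each stage uses at most $T/3$ samples per client.

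### 4.2 STAGE ONE: LOCAL TRAINING

Client $k$ starts from $\mathbf v_k=\mathbf 0$. For $s=K_1,\dots,1$, it draws $b_s$ samples and replaces $\mathbf v_k$ by the minimizer of $\hat F_k(\mathbf w)+\frac\nu2\|\mathbf w-\mathbf v_k\|^2$.

### 4.3 STAGE TWO: COUPLED TRAINING

Take conductances that attain $\Lambda$. Put $\lambda=\nu\Lambda^2$ and $m_k=1+\sum_{e\ni k}c_e$, so that $\sum_km_k=3M$. For $W=(\mathbf w_1,\dots,\mathbf w_M)$, write $\|W\|_m^2=\sum_km_k\|\mathbf w_k\|^2$. Given a common anchor $\mathbf v$ and $V=(\mathbf v,\dots,\mathbf v)$, a phase approximately minimizes

$$\sum_k\hat F_k(\mathbf w_k)+\frac\nu2\|W-V\|_m^2+\frac\lambda2\sum_{\{k,l\}\in E}c_{kl}\|\mathbf w_k-\mathbf w_l\|^2.\tag{7}$$

We use FISTA (Beck & Teboulle, 2009) in the norm $\|\cdot\|_m$, with the last term as the smooth part. That term is $2\lambda$-smooth, because $\mathbf L\preceq2\operatorname{diag}(m)$. One step from the extrapolated point $(\mathbf y_k)$ takes one round:

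$$\mathbf w_k\leftarrow\arg\min_{\mathbf w}\ \hat F_k(\mathbf w)+\frac{\nu m_k}2\|\mathbf w-\mathbf v\|^2+\lambda m_k\Big\|\mathbf w-\mathbf y_k+\frac1{2m_k}\sum_lc_{kl}(\mathbf y_k-\mathbf y_l)\Big\|^2.$$

A *run* consists of $\lceil29\Lambda\rceil$ steps, after which the momentum is reset.

### 4.4 STAGE THREE: LOCAL CORRECTION

Each client takes one short proximal step from its Stage Two model. This is line 6 below.

**Algorithm 1** RES-Fed

1. Every client runs Stage One and obtains $\mathbf v_k$.
2. For $s=K_2,\dots,1$, execute lines 3–5.
3. Compute and broadcast $\mathbf v=\frac1M\sum_k\mathbf v_k$ over a breadth-first tree.
4. Draw $b_s$ samples per client. Starting from $V$, apply one run to (7) if $s>1$, and $K_2$ consecutive runs if $s=1$.
5. Let $(\mathbf v_1,\dots,\mathbf v_M)$ be the result.
6. Client $k$ draws $b_1$ samples and outputs $\mathbf w^k=\arg\min_{\mathbf w}\hat F_k(\mathbf w)+\frac{\nu M}2\|\mathbf w-\mathbf v_k\|^2$.

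### 4.5 EXCESS RISK AND COMMUNICATION COST

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $T\ge6b_0K_2$, a threshold of order $\kappa\ell_M$. On every connected graph, RES-Fed uses at most $2K_2(D+\lceil29\Lambda\rceil)$ rounds and satisfies*

$$\mathbb E[\mathcal E(\mathbf w^1,\dots,\mathbf w^M)]\le C\Big(\Delta+\frac{\sigma^2}{\mu MT}+\frac{\mu B^2}Me^{-cT/\kappa}\Big).\tag{8}$$

*Stage One alone has risk at most $C(\frac{\sigma^2}{\mu T}+\mu B^2e^{-cT/\kappa})$. The messages can be rounded so that (8) still holds and, with the other parameters fixed, the expected total number of bits is $O(d)$.*

Stopping after Stage One when $\Delta>\frac{\sigma^2}{\mu T}$ gives the whole rate (2), up to the exponential term.

Fix a constant $C_0$ that is at least a sufficiently large absolute constant. Let $R^*(\Delta)$ be the fewest rounds of an admissible protocol with expected risk at most $C_0(\Delta+\varepsilon_0)$, in every dimension, on all instances that satisfy Assumptions 1 and 2 and have heterogeneity level at most $\Delta$.

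**Corollary 1 (Round complexity).** *Let $T\ge6b_0K_2$ and $\mu B^2e^{-cT/\kappa}\le\frac{\sigma^2}{\mu T}$, with $c$ as in (8). Below, $\lesssim$ hides constants that depend only on $C_0$ and the dimension of the torus.*

*(i) If $\kappa\ge18M$ and $\Delta\le\varepsilon_0$, then on every connected graph*

$$\Gamma\,\ell_M^{-5/2}\ \lesssim\ R^*(\Delta)+1\ \lesssim\ (D+\Lambda)\,\ell_M\ \lesssim\ \Gamma\,\ell_M^2.$$

*(ii) If $\Delta\le\varepsilon_0$, then on the ring and the two-dimensional torus $D/\ell_M\lesssim R^*(\Delta)+1\lesssim D\ell_M^2$ for every $\kappa\ge1$. This also holds under either part of Assumption 2 alone.*

*(iii) Let $\kappa\ge18M$ and $g=\frac{\sigma^2}{\mu T\Delta}\in[1,M]$. On the clique and on tori of fixed dimension $q\ge2$,*

$$\sqrt g\,\ell_M^{-3/2}\lesssim R^*(\Delta)+1\lesssim\sqrt g\,\ell_M^2.$$

In part (iii), $g$ is the factor by which the minimax rate improves on local training. On these networks, a gain of $g$ costs about $\sqrt g$ rounds.

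## 5 CONCLUSION

For $\kappa\ge18M$, large $T$ and bounded gradient variance, we determined on every network, up to logarithms, the number of rounds needed for the full $M$-fold statistical gain. The answer is the diameter plus a resistance parameter. Letting the clients keep different models is what makes it independent of $\kappa$.

Two cases remain open on networks with $\Gamma\gg D$. One is the exact dependence on $\kappa$ when $\kappa\ll M$. The other is whether (4) holds under Assumption 2(ii) alone: in our instance the risks are $\beta$-smooth, but the smoothness constant of the sample losses grows with $T$.

## A RELATED WORK

The closest algorithmic work is Wang et al. (2018). They analyze graph-regularized empirical risk minimization for Lipschitz losses and bound its generalization error by a Laplacian trace, using the stability method of Shalev-Shwartz et al. (2009). They also solve it by accelerated local proximal steps. Tuning their similarity radius already gives a slow-rate analogue of our upper bound with uniform masses. Objective (7) and Lemma 2 build on their approach. We add the fast rate in terms of $\Delta$ for unbounded gradients, the optimized conductances and masses, and the proof that the resulting round count is nearly necessary on every graph.

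With a server, Yu et al. (2025) trade accuracy against communication through the strength of personalization. Their tuning for small heterogeneity uses $O(\kappa\ln(1/\epsilon))$ rounds. For a shared model on a network with spectral gap $\rho$, the guarantees of Scaman et al. (2017) and Kluger et al. (2026) contain the factor $\sqrt{\kappa/\rho}$, and their lower bounds are for span-restricted methods. Vogels et al. (2022) show that the whole gossip spectrum matters for decentralized SGD.

Several parts of our lower bound have precedents. Splitting a chain between machines is due to Arjevani & Shamir (2015). Patel et al. (2024) prove a shared-optimum lower bound for convex objectives and zero-respecting methods, which motivates Theorem 1(iii). Randomly masked links appear in Woodworth et al. (2021), and masked sample losses in Novoselov et al. (2026). Lemma 5 follows the approach to pointer chasing of Nisan & Wigderson (1993). The greedy estimate in Appendix C.2 is the classical one for set cover (Chvátal, 1979).

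## B TECHNICAL LEMMAS

**Lemma 1** (Beck & Teboulle, 2009, Theorem 4.4). *On a Euclidean space, let $P$ be the sum of a convex $L$-smooth function and a continuous convex function, with minimizer $x_*$. After $t$ steps from $x_0$, FISTA satisfies $P(x_t)-P(x_*)\le2L\|x_0-x_*\|^2/(t+1)^2$.*

**Lemma 2 (Stability).** *Take any set of clients, each with $b\ge b_0$ fresh samples. Let $Q\ge0$ be a quadratic with Hessian $\mathbf A\otimes\mathbf I_d$, where $\mathbf A\succeq\nu\mathbf I$. Let $\hat W$ minimize $P(W)=\sum_k\hat F_k(\mathbf w_k)+Q(W)$. Under Assumptions 1 and 2, for every fixed $W$,*

$$\mathbb E\Big[\frac12\sum_ke_k(\hat{\mathbf w}_k)+Q(\hat W)\Big]\le\sum_ke_k(\mathbf w_k)+Q(W)+\frac{4\sigma^2}b\operatorname{tr}\mathbf A^{-1}.$$

*Proof.* The bound $\|\hat W\|\le\|\nabla P(0)\|/\nu$ and (3) show that $\hat W$ is square integrable. Convexity and $P(\hat W)\le P(0)$ then show that all expectations below are finite.

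Replace one sample $\mathbf z$ of client $k$ by an independent copy $\mathbf z'$. Let $\hat W'$ be the new minimizer, and put $\delta=\hat W'-\hat W$ and

$$Y=f(\hat{\mathbf w}_k',\mathbf z)-f(\hat{\mathbf w}_k,\mathbf z)+f(\hat{\mathbf w}_k,\mathbf z')-f(\hat{\mathbf w}_k',\mathbf z').$$

Both objectives are $1$-strongly convex in the norm given by $\mathbf A\otimes\mathbf I_d$. Adding their two growth inequalities gives $\|\delta\|_{\mathbf A}^2\le Y/b$.

Let $\mathbf g=\nabla f(\hat{\mathbf w}_k',\mathbf z)-\nabla f(\hat{\mathbf w}_k,\mathbf z')$. By convexity and Cauchy–Schwarz,

$$Y\le\langle\mathbf g,\delta_k\rangle\le\|\mathbf g\|\sqrt{(\mathbf A^{-1})_{kk}}\,\|\delta\|_{\mathbf A},\qquad\text{so}\qquad Y\le(\mathbf A^{-1})_{kk}\|\mathbf g\|^2/b.$$

Each gradient in $\mathbf g$ is evaluated at a point independent of its sample, so (3) applies. By exchangeability,

$$\mathbb E[F_k(\hat{\mathbf w}_k)-\hat F_k(\hat{\mathbf w}_k)]=\frac{\mathbb EY}2\le\frac{(\mathbf A^{-1})_{kk}}b\big(4\sigma^2+8\beta\,\mathbb Ee_k(\hat{\mathbf w}_k)\big)\le\frac{4\sigma^2(\mathbf A^{-1})_{kk}}b+\frac12\mathbb Ee_k(\hat{\mathbf w}_k).$$

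Sum over $k$ and add the inequality $\mathbb EP(\hat W)\le\mathbb EP(W)$. □

**Lemma 3 (From coverings to conductances).** *We have $D+1\le\Gamma$ and $\Lambda\le6J\Gamma$, where $J=\lceil\log_4(D+1)\rceil$.*

*Proof.* The first claim follows from $\mathcal N(D)=1$. For $0\le j\le J$, let $\mathcal P_j$ attain $\mathcal N(4^j-1)$, and fix a ball center for each cell. The partition $\mathcal P_0$ consists of singletons. The partition $\mathcal P_J$ has one cell, with center $o$.

We build nested groups, each located at a vertex. At level $0$, every client is its own group. Each level-$j$ group picks a uniformly random member. It then travels along a shortest path to the center of that member's cell in $\mathcal P_{j+1}$. Groups that chose the same cell merge.

Members of a level-$j$ group are within distance $2\cdot4^j$ of its location. Indeed, by induction the next trip has length at most $2\cdot4^j+4^{j+1}=6\cdot4^j$, and $2\cdot4^j+6\cdot4^j=2\cdot4^{j+1}$.

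For a trip $t$, let $l_t$ be its length and $s_t$ the size of its group. Put $\Sigma=\sum_tl_t\sqrt{s_t}>0$. The group formed for a cell $S$ has expected size $|S|$, so Jensen's inequality gives

$$\mathbb E\Sigma\le\sum_{j<J}6\cdot4^j\sqrt{M\mathcal N(4^j-1)}\le6J\sqrt M\,\Gamma.$$

Fix an outcome that obeys this bound. For each trip $t$, add conductance $M\sqrt{s_t}/\Sigma$ to every edge on it. The total conductance is $M$. The trips containing client $k$ lead from $k$ to $o$, so for every $x\in\mathbb R^M$, Cauchy–Schwarz gives

$$(x_k-x_o)^2\le\Big(\sum_{t\ni k}\frac{l_t\Sigma}{M\sqrt{s_t}}\Big)\,x^\top\mathbf Lx.$$

The bracket therefore bounds the effective resistance between $k$ and $o$. The brackets sum to $\Sigma^2/M$, while these resistances sum to $\operatorname{tr}\mathbf L^++M\mathbf L^+_{oo}$. Hence $\Lambda^2\le\Sigma^2/M$. □

From here on, a *table* is a function $[N]\to[N]$, and information is measured in nats.

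**Lemma 4.** *Let $\pi_1,\dots,\pi_q$ be independent uniform tables with $I(\pi_1,\dots,\pi_q;U)\le h$. Let $y_0$ be uniform and independent of everything else, and let $y_s=\pi_s(y_{s-1})$. Then $(U,y_0,\dots,y_q)$ is within total variation distance $q\sqrt{h/(2N)}$ of $U$ followed by independent uniform indices.*

*Proof.* For $s=1,\dots,q$ in order, replace $y_s$ by a fresh uniform index, and compute the later indices from it. At step $s$, the index $y_{s-1}$ is already independent and uniform. The KL divergence between the old and new laws of $(U,\pi_{>s},y_{s-1},y_s)$ is

$$\frac1N\sum_yI(\pi_s(y);U,\pi_{>s})\le\frac1NI(\pi_s;U\mid\pi_{>s})\le\frac hN,$$

because all table entries are independent. Apply Pinsker's inequality and sum over $s$. □

**Lemma 5 (Pointer chasing on a network).** *Let $H_1,\dots,H_n\subseteq[M]$ satisfy*

$$\sum_{j<n}\operatorname{dist}_G(k_j,k_{j+1})>R\quad\text{for all }k_1\in H_1,\dots,k_n\in H_n.\tag{9}$$

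*Let $i=(i_0,\dots,i_n)$ be independent uniform indices in $[N]$. Given $i$, draw independent tables $\pi_{k,j}$, each uniform subject to $\pi_{k,j}(i_{j-1})=i_j$. Client $k$ receives $i_0$ and the tables $\pi_{k,j}$ with $k\in H_j$. Consider a deterministic $R$-round protocol in which every client ends with a guess $\hat\imath_k$, and the record of all messages and guesses takes at most $e^h$ values. Then for every $k$,*

$$\mathbb P(\hat\imath_k=i_n)\le\frac1N+4n(M+1)^n\sqrt{\frac h{2N}}.$$

*Proof.* **Ordering the messages.** Let $(k,t)$ denote what client $k$ emits after $t$ completed rounds. This is its next messages if $t<R$, and its guess if $t=R$. Define

$$\tau_0\equiv0,\qquad\tau_j(k)=\min_{l\in H_j}\{\tau_{j-1}(l)+\operatorname{dist}_G(l,k)\},$$

with $\min\emptyset=\infty$. Each $\tau_j$ is $1$-Lipschitz or identically infinite. Hence $\tau_j\ge\tau_{j-1}$, with equality on $H_j$. Let $\Pi_j$ record the emissions $(k,t)$ with $t<\tau_j(k)$. It has three properties.

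- Every message on which an emission in $\Pi_j$ depends is also in $\Pi_j$.
- Clients in $H_j$ emit nothing in $\Pi_j\setminus\Pi_{j-1}$.
- $\Pi_0$ is empty, and by (9), $\Pi_n$ is the whole record.

**Hybrid laws.** Let $\mathbb P_j$ be the law under which only the tables of index at most $j$ are constrained, and the others are uniform. The true law is $\mathbb P_n$. Let $\delta_j$ be the total variation distance between the laws of $(i,\Pi_j)$ under $\mathbb P_j$ and $\mathbb P_{j-1}$. Under $\mathbb P_{n-1}$, the index $i_n$ is independent of $\Pi_n$. It therefore suffices to bound $\delta_n$.

Fix $j$. The clients' inputs are independent given $i$. By the first property, the probability under $\mathbb P_l$ of a value of $\Pi_j$, given $i$, factors as $\prod_kq_k^l$. Here $q_k^l$ is the probability that client $k$ produces its prescribed emissions when it receives its prescribed messages. For $k\notin H_j$ we have $q_k^j=q_k^{j-1}$. Therefore

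$$\delta_j=\mathbb E_{j-1}\Big(1-\prod_{k\in H_j}\frac{q_k^j}{q_k^{j-1}}\Big)_+\le\sum_{k\in H_j}\mathbb E_{j-1}Z_k,\qquad Z_k=\Big(1-\frac{q_k^j}{q_k^{j-1}}\Big)_+,$$

where $Z_k=0$ if the denominator vanishes.

**One client.** Fix $k\in H_j$. If $k$ lies in all of $H_1,\dots,H_j$, it emits nothing in $\Pi_j$, and $Z_k=0$. Otherwise let $a<j$ be the largest index with $k\notin H_a$. All emissions of $k$ in $\Pi_j$ lie in $\Pi_a$. So $Z_k\in[0,1]$ is a function of $(i,\Pi_a)$, and

$$\mathbb E_{j-1}Z_k\le\mathbb E_{a-1}Z_k+\delta_a+\dots+\delta_{j-1}.$$

Work under $\mathbb P_{a-1}$, and put $U=(i_0,\dots,i_{a-1},\Pi_a)$. The indices $i_a,\dots,i_n$ are independent of $U$ and of the tables. The tables $\pi_{k,a+1},\dots,\pi_{k,j}$ are independent and uniform, and their mutual information with $U$ is at most $h$. For $l\in\{j-1,j\}$, Bayes' rule and the factorization give

$$X_l:=\frac{q_k^l}{q_k^{a-1}}=N^{l-a}\;\mathbb P_{a-1}\big(\pi_{k,s}(i_{s-1})=i_s\text{ for }a<s\le l\ \big|\ i,\Pi_a\big).$$

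This is the density ratio of the two laws compared in Lemma 4. Hence $\mathbb E_{a-1}|X_l-1|\le2n\epsilon$, where $\epsilon=\sqrt{h/(2N)}$.

For $x\ge0$ and $y>0$ we have $(1-x/y)_+\le|x-1|+|y-1|$, as the cases $y\ge1$ and $y<1$ show. Thus $\mathbb E_{a-1}Z_k\le4n\epsilon$, and

$$\delta_j\le M\Big(4n\epsilon+\sum_{l<j}\delta_l\Big).$$

By induction, $4n\epsilon+\sum_{l\le j}\delta_l\le4n\epsilon(M+1)^j$. □

## C PROOF OF THEOREM 1

We draw the instance at random and bound the average risk from below. Some fixed instance then attains the bound.

### C.1 The chain

Fix $n\ge1$, $\alpha>0$ and $\xi\ge1$, none of which depends on $d$. Put

$$\gamma=\min\Big\{\frac1{8n},\frac1{8\xi^2}\Big\},\qquad d_0=\lfloor d/n\rfloor,\qquad N=\lfloor e^{\gamma^2d_0/4}\rfloor.$$

Hoeffding's inequality and a union bound over random sign vectors give unit vectors $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^{d_0}$ with $|\langle\mathbf u_y,\mathbf u_{y'}\rangle|\le\gamma$ for $y\ne y'$.

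Split the first $nd_0$ coordinates of $\mathbf w$ into blocks $\mathbf x_1,\dots,\mathbf x_n$. Draw $i$ and all the tables $\pi_{k,j}$ as in Lemma 5, and set $\mathbf x_0=\alpha\mathbf u_{i_0}$. *Link $j$ of client $k$* is the polyhedron

$$\mathcal C_{k,j}=\big\{\mathbf w:\ \langle\mathbf u_{\pi_{k,j}(y)},\mathbf x_j\rangle\ge\langle\mathbf u_y,\mathbf x_{j-1}\rangle-2\gamma\alpha\ \text{ for all }y\in[N]\big\}.$$

The point $\mathbf w^\circ=\alpha(\mathbf u_{i_1},\dots,\mathbf u_{i_n},\mathbf 0)$ lies in every link. Indeed, for $y=i_{j-1}$ both inner products equal $\alpha$. For any other $y$, the left side is at least $-\gamma\alpha$ and the right side is at most $-\gamma\alpha$.

The constraint for $y=i_{j-1}$ gives

$$\sqrt2\operatorname{dist}(\mathbf w,\mathcal C_{k,j})\ge\langle\mathbf u_{i_{j-1}},\mathbf x_{j-1}\rangle-\langle\mathbf u_{i_j},\mathbf x_j\rangle-2\gamma\alpha.$$

These bounds telescope. For any clients $k_1,\dots,k_n$,

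$$\langle\mathbf u_{i_n},\mathbf x_n\rangle<\frac\alpha2\quad\Longrightarrow\quad\sum_{j=1}^n\operatorname{dist}(\mathbf w,\mathcal C_{k_j,j})\ge\frac{\alpha}{4\sqrt2}\ge\frac\alpha6.\tag{10}$$

Call $\mathbf w$ *successful* if $\|\mathbf w\|\le\xi\alpha$ and $\langle\mathbf u_{i_n},\mathbf x_n\rangle\ge\alpha/2$.

The samples will be generated from an array $\chi$ of Bernoulli variables, independent of $i$ and of the tables. Call $\chi$ *slow* if it determines sets $H_j$ that satisfy (9), such that client $k$'s samples are a function of $\chi$, $i_0$ and $\{\pi_{k,j}:k\in H_j\}$.

**Lemma 6.** *Suppose $\chi$ is slow with probability at least $3/4$. For an admissible protocol and large $d$, each client's output is unsuccessful with probability at least $1/2$.*

*Proof.* Truncate every message at eight times the bound on the expected total length. By Markov's inequality, this changes the execution with probability at most $1/8$.

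Suppose $\|\mathbf w\|\le\xi\alpha$, and let $s$ indices $y$ satisfy $\langle\mathbf u_y,\mathbf x_n\rangle\ge\alpha/2$. Summing these inequalities gives $s/2\le\xi\sqrt{s+\gamma s^2}$, so $s\le8\xi^2$. Let each client guess a uniformly random index from this list for its own output, or an arbitrary index if the list is empty. A successful output then gives a correct guess with probability at least $1/(8\xi^2)$.

Condition on a slow $\chi$ and on all the randomness of the protocol. Lemma 5 applies with $h=e^{o(d)}+M\ln N$. Since $N$ grows exponentially in $d$, the success probability is at most $1/8$ for large $d$. The three exceptional probabilities sum to at most $\frac14+\frac18+\frac18$. □

### C.2 Proof of part (i)

**Sampling rates.** Repeatedly choose a radius-$r$ ball with the most unassigned clients, and make those clients a cell. Let $S(k)$ be the cell of client $k$, and put $\rho_k=1/(4\ell_M|S(k)|)$.

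In any radius-$r$ ball, the $t$-th last client to be assigned has $|S(k)|\ge t$. Since the harmonic sum up to $M$ is at most $\ell_M$, every client $l$ satisfies the first inequality below. The second follows from Definition 2:

$$\sum_{k\in\mathsf B(l,r)}\rho_k\le\frac14,\qquad\sum_k\sqrt{\rho_k}\ge\sqrt{\frac{M\mathcal N(r)}{4\ell_M}}.\tag{11}$$

Put $u=\lfloor R/(r+1)\rfloor$ and

$$n=\lceil(1+u)\log_2M\rceil+2\le C\ell_M\frac{R+r+1}{r+1}.\tag{12}$$

If $n>\sqrt M$, the right side of (4) is nonpositive for small $c$, because $\mathcal N(r)\le M$. So assume $n\le\sqrt M$.

**The instance.** Set

$$\alpha^2=\frac{\bar\Delta}{16\mu n},\qquad p_0=\frac1{8MT},\qquad p_k=\frac{\rho_k}T,\qquad\phi_k^2=\frac{\sigma^2p_k}{2n}.$$

Let $\vartheta=1$ if $\Delta\le\varepsilon_0$, and $\vartheta=0$ otherwise. Let $\psi_{k,j}$ be the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal C_{k,j})$ with parameter $\alpha/(6n)$. It is convex, nonnegative, $1$-Lipschitz and $(6n/\alpha)$-smooth, and it depends only on blocks $j-1$ and $j$. It vanishes at $\mathbf w^\circ$, and it is at least $\operatorname{dist}(\cdot,\mathcal C_{k,j})-\alpha/(12n)$.

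For each sample, client $k$ draws independent variables $\chi_0\sim\mathrm{Ber}(p_0)$ and $\chi_1,\dots,\chi_n\sim\mathrm{Ber}(p_k)$. The sample $\mathbf z$ lists $k$, $i_0$, these variables, the tables $\pi_{k,j}$ with $\chi_j=1$, and $\mathbf w^\circ$ if $\chi_0=1$. The loss

$$f(\mathbf w,\mathbf z)=\frac\mu2\|\mathbf w\|^2-\frac{\vartheta\chi_0\mu}{p_0}\langle\mathbf w^\circ,\mathbf w\rangle+\frac{\phi_k}{p_k}\sum_{j=1}^n\chi_j\psi_{k,j}(\mathbf w)\tag{13}$$

is a fixed function of $(\mathbf w,\mathbf z)$. Up to an additive constant,

$$F_k(\mathbf w)=\frac\mu2\|\mathbf w-\vartheta\mathbf w^\circ\|^2+\phi_k\sum_j\psi_{k,j}(\mathbf w).$$

We check the requirements on the instance.

- *Variance.* By independence, it is at most $\vartheta\mu^2n\alpha^2/p_0+n\phi_k^2/p_k\le\sigma^2$ at every point.
- *Smoothness.* Links of the same parity use disjoint blocks. Also $\phi_k/(\mu\alpha)\le\sqrt{8\rho_kM}\le\sqrt{2M}$. So $F_k$ is smooth with constant $\mu+12n\phi_k/\alpha\le18M\mu\le\beta$.
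- *Heterogeneity.* If $\vartheta=1$, every $F_k$ is minimized at $\mathbf w^\circ$. If $\vartheta=0$, then $F_k\ge\frac\mu2\|\cdot\|^2$ and $F_k(\mathbf w^\circ)=\frac\mu2\|\mathbf w^\circ\|^2=\Delta/32$. In both cases the heterogeneity level is at most $\Delta$, and $\|\mathbf w_*^k\|\le\|\mathbf w^\circ\|\le B$.

**The array is slow.** With probability at least $7/8$, no sample has $\chi_0=1$. Let $H_j$ be the set of clients that have a sample with $\chi_j=1$. These sets are independent, and $\mathbb P(k\in H_j)\le\rho_k$.

A sequence that violates (9) has at most $u$ hops longer than $r$. There are at most $2^{n-1}$ choices of their positions. By (11), summing over the endpoint of a short hop contributes a factor at most $1/4$. The starting client and each long hop contribute at most $M/4$. The expected number of violating sequences is therefore at most

$$2^{n-1}4^{-n}M^{1+u}\le\frac18.$$

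Hence $\chi$ is slow with probability at least $3/4$.

**The risk.** Choose $\xi$ so that $\|\mathbf w\|>\xi\alpha$ implies $\frac\mu2\|\mathbf w-\vartheta\mathbf w^\circ\|^2\ge\alpha\max_k\phi_k$. By this choice and (10), every unsuccessful $\mathbf w$ satisfies

$$e_k(\mathbf w)\ge F_k(\mathbf w)-F_k(\mathbf w^\circ)\ge\frac{\phi_k\alpha}{12}-\frac{\bar\Delta}{32}.$$

Moreover, $\phi_k\alpha=\sqrt{\rho_kM\varepsilon_0\bar\Delta}/(\sqrt{32}\,n)$. Lemma 6 and (11) give

$$\mathbb E\mathcal E\ge\frac1{24M}\sum_k\phi_k\alpha-\bar\Delta\ge\frac{c\sqrt{\bar\Delta\varepsilon_0\,\mathcal N(r)}}{n\sqrt{\ell_M}}-\bar\Delta.$$

Substituting (12) proves (4). □

### C.3 Proof of part (ii)

Let $\mathbf e$ be a unit vector and $f(\mathbf w,z)=\frac\mu2\|\mathbf w-z\mathbf e\|^2$. At every client, let $z$ be Gaussian with mean $\zeta$ and variance $\sigma^2/\mu^2$. Give $\zeta$ the density proportional to $\cos^2(\pi\zeta/(2B_0))$ on $[-B_0,B_0]$, where $B_0=\sigma/(\mu\sqrt T)$.

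The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error from below by $1/(I+\pi^2/B_0^2)$, where $I$ is the Fisher information of the observations. Client $k$'s output depends only on the samples in $\mathsf B(k,R)$, for which $I=|\mathsf B(k,R)|T\mu^2/\sigma^2$. Hence

$$\mathbb E\mathcal E\ge\frac{\varepsilon_0}{22}\sum_k\frac1{|\mathsf B(k,R)|}.$$

Let $o$ be an endpoint of a diameter. Sort the clients into layers by the value of $\lfloor\operatorname{dist}_G(o,k)/(R+1)\rfloor$. There are at least $(D+1)/(R+1)$ layers, and $\mathsf B(k,R)$ meets only the layer of $k$ and its two neighbors.

Call a layer *good* if neither neighbor is more than twice as large. Each good layer contributes at least $1/5$ to the sum. From any layer, repeatedly moving to a neighbor more than twice as large reaches a good layer within $\log_2M$ moves. So at least a $1/(2\log_2M+1)$ fraction of the layers are good, which proves (5). □

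### C.4 Proof of part (iii)

Let $H_j$ be the first set of clients for odd $j$ and the second set for even $j$. With $n=\lfloor R/\ell\rfloor+2$, condition (9) holds. Take $\alpha^2=\varepsilon_0/(16\mu n)$ and $\vartheta=1$. For each client $l$, replace the last term of (13) by

$$\frac{\beta-\mu}2\sum_{j:\,l\in H_j}\operatorname{dist}^2(\mathbf w,\mathcal C_{l,j}),$$

and include exactly the corresponding tables in each of its samples.

A client's links use disjoint blocks, so every sample loss is $\beta$-smooth. The variance is at most $\sigma^2$ everywhere, and all risks are minimized at $\mathbf w^\circ$. The array $\chi$ is slow whenever no sample has $\chi_0=1$, so Lemma 6 applies.

Match the two sets into $\theta M$ pairs. Each pair holds one link of every index. If $\langle\mathbf u_{i_n},\mathbf x_n\rangle<\alpha/2$, then (10) and Cauchy–Schwarz give

$$\mathcal E(\mathbf w,\dots,\mathbf w)\ge\theta\,\frac{\beta-\mu}2\cdot\frac{\alpha^2}{36n}=\frac{\theta(\kappa-1)\varepsilon_0}{1152\,n^2}.$$

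For large $\xi$, strong convexity gives the same bound when $\|\mathbf w\|>\xi\alpha$. The bound thus holds for every unsuccessful $\mathbf w$, and Lemma 6 proves (6). □

## D PROOF OF THEOREM 2

**Stage One.** Apply Lemma 2 to one client, with $\mathbf A=\nu$ and comparator $\mathbf w_*^k$. Given the previous point $\mathbf v_k$, the next point $\mathbf v_k^+$ satisfies

$$\mathbb Ee_k(\mathbf v_k^+)\le\nu\|\mathbf v_k-\mathbf w_*^k\|^2+\frac{8\sigma^2}{\nu b_s}\le\frac{e_k(\mathbf v_k)}{100}+\frac{48\cdot2^s\sigma^2}{\nu T}.$$

Use the first inequality in the first phase and the second afterwards. Since $\sum_s100^{1-s}2^s$ converges and $K_1\ge cT/\kappa$, the expected risk after Stage One is at most

$$\mathcal E_{\rm loc}:=C\Big(\frac{\sigma^2}{\mu T}+\mu B^2e^{-cT/\kappa}\Big).$$

Strong convexity gives, for every $\mathbf w$ and $k$,

$$\mu\|\mathbf w-\mathbf w_*\|^2\le4e_k(\mathbf w)+4e_k(\mathbf w_*).\tag{14}$$

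By convexity of the squared norm, the first anchor satisfies $\mu\,\mathbb E\|\mathbf v-\mathbf w_*\|^2\le4(\mathcal E_{\rm loc}+\Delta)$.

**One phase of Stage Two.** Condition on the anchor $\mathbf v$. The quadratic in (7) has matrix

$$\mathbf A=\nu\operatorname{diag}(m)+\lambda\mathbf L\succeq\frac\nu M\mathbf 1\mathbf 1^\top+\lambda\mathbf L.$$

Therefore $\operatorname{tr}\mathbf A^{-1}\le1/\nu+\Lambda^2/\lambda=2/\nu$. Put

$$X=\Delta+\frac{3\nu}2\|\mathbf v-\mathbf w_*\|^2+\frac{8\sigma^2}{\nu Mb_s}.$$

Let $\hat W$ be the exact minimizer of (7). Lemma 2 with comparator $(\mathbf w_*,\dots,\mathbf w_*)$ gives

$$\mathbb E\mathcal E(\hat W)\le2X,\qquad\frac1M\mathbb E\|\hat W-V\|_m^2\le\frac{2X}\nu.\tag{15}$$

Objective (7) is $\nu$-strongly convex in $\|\cdot\|_m$. By Lemma 1, a run of $t$ steps multiplies the squared distance to $\hat W$ by at most $8\Lambda^2/(t+1)^2$. For $t=\lceil29\Lambda\rceil$, this is below $1/100$. Since $m_k\ge1$, after $q$ runs we have

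$$\frac1M\sum_k\mathbb E\|\mathbf v_k-\hat{\mathbf w}_k\|^2\le100^{-q}\,\frac{2X}\nu.\tag{16}$$

For $q=1$, the right side equals $4X/\mu$. Combining (14)–(16), the next anchor $\mathbf v^+$ satisfies

$$\mu\,\mathbb E\|\mathbf v^+-\mathbf w_*\|^2\le8(2X+\Delta)+8X\le32X\le\frac\mu4\|\mathbf v-\mathbf w_*\|^2+32\Delta+C\,2^s\varepsilon_0.$$

**All phases.** Iterate this inequality over $s=K_2,\dots,2$. We have $4^{1-K_2}\le1/M$, and $\sum_s4^{2-s}2^s$ converges. So in the last phase,

$$\mathbb EX\le C\Big(\Delta+\varepsilon_0+\frac{\mathcal E_{\rm loc}}M\Big).\tag{17}$$

**Stage Three.** Condition on all earlier samples. Apply Lemma 2 to client $k$, with $\mathbf A=\nu M$ and the point $\hat{\mathbf w}_k$ of the last phase as comparator:

$$\frac12\mathbb Ee_k(\mathbf w^k)\le e_k(\hat{\mathbf w}_k)+\frac{\nu M}2\|\hat{\mathbf w}_k-\mathbf v_k\|^2+\frac{4\sigma^2}{\nu Mb_1}.$$

Average over $k$ and take expectations. Use (15), and use (16) with $100^{-K_2}\le1/M$. This gives $\frac12\mathbb E\mathcal E\le3\,\mathbb EX+C\varepsilon_0$, and (17) proves (8).

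**Rounds.** There are $K_2$ averaging steps, each of at most $2D$ rounds. There are $2K_2-1$ runs, each of $\lceil29\Lambda\rceil$ rounds.

**Finite precision.** Round every transmitted coordinate to a multiple of $\eta/\sqrt d$. Given the samples, every operation after Stage One is a linear combination or a nonexpansive proximal map. The number of these operations and the sizes of their coefficients are bounded in terms of $G$. Each output therefore moves by at most $C_G\eta$, where $C_G$ depends only on $G$. Smoothness gives $e_k(\mathbf w+\mathbf y)\le2e_k(\mathbf w)+\beta\|\mathbf y\|^2$. Choosing $\eta^2=\varepsilon_0/(\beta C_G^2)$ preserves (8).

Every proximal map in the algorithm has quadratic weight at least $\nu$. It thus increases the norm of its argument by at most $\|\nabla\hat F_k(\mathbf 0)\|/\nu$. By (3), $\mathbb E\|\nabla\hat F_k(\mathbf 0)\|^2\le2\sigma^2+2\beta^2B^2$. Hence all transmitted vectors have second moments bounded independently of $d$, and the $d$ integers that describe one vector have expected sum of squares $O(d)$. Encoding an integer $y$ with $O(\ln(2+|y|))$ bits gives expected total length $O(d)$. □

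## E PROOF OF COROLLARY 1

**Part (i).** The upper bounds follow from Theorem 2 and Lemma 3. Conversely, suppose an admissible $R$-round protocol has risk at most $2C_0\varepsilon_0$. By (5), $D+1\lesssim(R+1)\ell_M$. By (4), for every $r\le D$,

$$(r+1)\sqrt{\mathcal N(r)}\lesssim(R+D+1)\,\ell_M^{3/2}\lesssim(R+1)\,\ell_M^{5/2}.$$

Maximizing over $r$ gives the lower bound.

**Table 2.** On the star and the clique, $D\le2$ and $\mathcal N(r)\le\mathcal N(0)=M$. On a $q$-dimensional torus, or a box with comparable sides, the bounds after Definition 2 give $\mathcal N(r)=\Theta(M/(r+1)^q)$ for $r\le D$. So $\Gamma=\Theta(M)$ for $q=1$, and $\Gamma=\Theta(\sqrt M)$ for $q\ge2$.

For paths of length $\ell$ joined at a hub, $O(M/(r+1))$ balls of radius $r\le D$ cover the graph, so $\Gamma=O(\sqrt{M\ell})$. At $r=\lfloor\ell/4\rfloor$, a cell that meets the outer half of a path has at most $\ell$ clients. This gives $\mathcal N(r)=\Omega(M/\ell)$, and hence the matching lower bound.

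**Part (ii).** Here $\Gamma=O(D)$. Apply Theorem 2 and Lemma 3 for the upper bound, and (5) for the lower bound. Neither bound restricts $\kappa$, and both hold under either part of Assumption 2.

**Part (iii).** Apply (4) with $r=0$, where $\mathcal N(0)=M$ and $M\varepsilon_0=g\Delta$. A risk of at most $2C_0\Delta$ forces $R+1\gtrsim\sqrt g\,\ell_M^{-3/2}$.

For the upper bound, partition the graph into cliques, or into boxes with comparable sides, each with at least $\max\{g,2\}$ and at most $O(g)$ clients. Run RES-Fed separately on each part. Every part has $\Gamma=O(\sqrt g)$, so $O(\sqrt g\,\ell_M^2)$ rounds suffice. Evaluating all clients at $\mathbf w_*$ shows that the size-weighted average of the parts' heterogeneity levels is at most $\Delta$. By (8), the risk is $O(\Delta+\frac{\sigma^2}{\mu Tg})=O(\Delta)$. □
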